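# A Lower Bound for the Viscosity Algorithm for General Split Feasibility Problems with Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every bounded linear operator $A$ of infinite rank between real Hilbert spaces and every $\varepsilon\in(0,1)$, we construct a strictly feasible general split feasibility problem whose sets are all half-spaces, together with a starting point, with the following property. Without its viscosity term, the algorithm of Eslamian and Latif never removes more than the fraction $\varepsilon$ of the initial distance to the solution set, whatever convex weights and step sizes in $[0,2/\|A\|^2]$ are used. The cause is the pairing of the sets. If each half-space of a strictly feasible problem has its own weight and its own constant step size in $(0,2/\|A\|^2)$, then a dense $G_\delta$ set of constant weights gives strong convergence from every starting point, with no viscosity. The exceptional weights can also be dense.

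## 1. Introduction

Let $A\ne0$ be a bounded linear operator from a real Hilbert space $H$ to a real Hilbert space $K$. Given nonempty closed convex sets $C_i\subset H$ and $Q_i\subset K$, $i\ge1$, the general split feasibility problem (GSFP) of Eslamian and Latif [1] asks for a point of
$$\Omega=\{x\in H:\ x\in C_i,\ Ax\in Q_i\text{ for all }i\}.\tag{1}$$
We use the following terms.

(a) The problem is *strictly feasible* if some $\hat z$ satisfies $\hat z\in\operatorname{int}C_i$ and $A\hat z\in\operatorname{int}Q_i$ for every $i$. The set $\Omega$ may still have empty interior.

(b) It is a *coupled half-space problem* if all $C_i$ and all $Q_i$ are closed half-spaces.

(c) It is an *uncoupled half-space problem* if, for each $i$, one of $C_i,Q_i$ is a closed half-space and the other is the whole space.

Replacing each pair $(C_i,Q_i)$ by the two pairs $(C_i,K)$ and $(H,Q_i)$ turns (b) into (c). This changes neither $\Omega$ nor strict feasibility.

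The problem with one pair goes back to Censor and Elfving [2]. For infinitely many pairs, Eslamian and Latif combined Byrne's CQ operators [3],
$$T_i^\lambda=P_{C_i}\big(I-\lambda A^*(I-P_{Q_i})A\big),$$
with Moudafi's viscosity method [4]. For a contraction $f$, their algorithm is
$$x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}T_i^{\lambda_{n,i}}x_n,\qquad n\ge0.\tag{2}$$
We call the parameters *admissible* if $\alpha_n,\beta_n,\gamma_{n,i}\ge0$, $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$, and $0\le\lambda_{n,i}\le2/\|A\|^2$. Theorem 6 of [1] gives strong convergence to a point of $\Omega\ne\emptyset$ under three further conditions:

(i) $\beta_n\to0$ and $\sum_n\beta_n=\infty$;

(ii) $\liminf_n\alpha_n\gamma_{n,i}>0$ for each $i$;

(iii) for each $i$, the $\lambda_{n,i}$ stay in a compact subset of $(0,2/\|A\|^2)$.

We ask whether a good choice of the infinitely many weights and step sizes can replace the viscosity term.

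Many particular projection methods are known to converge only weakly. Hundal [5] proved this for alternating projections, which are a special case of the CQ algorithm (see [6]). Bauschke, Matoušková, and Reich [7] treated averaged projections. Recently, Bauschke and Tung [8] gave examples in which the Cesàro means also fail to converge strongly. These examples use a nonpolyhedral cone. Borodin's divergent greedy algorithm [9] amounts to remotest projections onto half-spaces, and projections onto three subspaces can diverge in norm when taken in a suitable order (see [10]). In the positive direction, Reich and Zalas [11] proved strong convergence of simultaneous projections onto countably many closed subspaces.

Each of these counterexamples concerns a specified way of applying the projections. In this paper, for every $A$ of infinite rank, we construct one strictly feasible coupled half-space problem that defeats *all* admissible parameters with $\beta_n=0$ (Theorem 5). This covers every order of the operators, and every adaptive or random rule for choosing the parameters. On this problem, with $f=kI$, $\beta_n<1$, and conditions (ii) and (iii), strong convergence is equivalent to $\sum_n\beta_n=\infty$ (Corollary 6).

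We then prove that no uncoupled half-space problem obeys such a lower bound. For strictly feasible uncoupled problems, generic constant weights give strong convergence without viscosity (Theorem 7). This statement extends neither to all weights nor to sets with two facets (Theorem 8).

The idea of travelling along a sphere in small steps comes from Genel and Lindenstrauss [12] and Hundal [5]. The curve with a Gaussian kernel is used in [8]. Category arguments in which the mapping is perturbed are developed in [13], whereas here only the weights vary. The new ingredients are a conservation law that forces the order in which the constraints act, and a choice of weights by Brouwer's fixed point theorem.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$, denote weak convergence by $\rightharpoonup$, and denote the metric projection onto $C$ by $P_C$.

**Lemma 1.** *Let $w(x)=\langle a,x\rangle-r$ with $\|a\|^2\le2$, and let $Ux=x-w(x)^+a$. Then $U$ is nonexpansive and, whenever $w(z)\le0$,*
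$$\|Ux-z\|^2=\|x-z\|^2-(2-\|a\|^2)\big(w(x)^+\big)^2-2w(x)^+|w(z)|.\tag{3}$$

*Proof.* If $a\neq0$ and $D=\{w\le0\}$, then $U=I+\|a\|^2(P_D-I)$. This is a convex combination of $I$ and the nonexpansive mapping $2P_D-I$. To obtain (3), expand the square and use $\langle a,x-z\rangle=w(x)+|w(z)|$. ∎

For half-spaces, both factors of $T_i^\lambda$ have this form. For $P_{C_i}$ we have $\|a\|=1$. If $Q_i=\{v:\langle g,v\rangle\le r\}$ with $\|g\|=1$, the other factor corresponds to $w(x)=\sqrt\lambda\,(\langle g,Ax\rangle-r)$, so that $\|a\|^2\le\lambda\|A\|^2$.

**Lemma 2** (see [14, Chapter 5]). *Let $\Omega$ be nonempty, closed, and convex, and suppose that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in\Omega$. Then $\{x_n\}$ converges strongly to a point of $\Omega$ if and only if $\inf_n\operatorname{dist}(x_n,\Omega)=0$. If all its weak cluster points lie in $\Omega$, it converges weakly to a point of $\Omega$.*

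**Lemma 3.** *Let $Y$ be a separable infinite-dimensional closed subspace of $H$, and let $0<\delta\le1/5$. There are unit vectors $u_0,u_1,\ldots\in Y$ with $u_j\rightharpoonup0$, and numbers $h_j>0$, such that the vectors $b_j=(u_{j-1}-u_j)/h_j$, $j\ge1$, have the following properties:*

*(a) $h_{j+1}\le h_j\le\delta/j$, $\ 1/2\le\|b_j\|\le1$, and $\|b_{j+1}-b_j\|\le2h_j$;*

*(b) $\langle u_j,u_0\rangle=(j+1)^{-\delta^2/2}$, $\ \langle b_j,u_0\rangle>0$, and $\langle b_s,u_j\rangle<0$ for $1\le s\le j$;*

*(c) if $\emptyset\ne\Omega\subset H$ and $\langle b_j,z\rangle\le0$ for all $j\geq 1$ and $z\in\Omega$, then*
$$\operatorname{dist}(x,\Omega)\ge\sup_{j\ge0}\langle u_j,x\rangle,\qquad x\in H.\tag{4}$$

*Proof.* Identify $Y$ with $L^2(\mathbb R)$, and let $u(t)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-t)^2}$. Then
$$\langle u(s),u(t)\rangle=e^{-(s-t)^2/2},\qquad\|u'(t)\|=1,\qquad\|u''(t)\|=\sqrt3,$$
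and $u(t)\rightharpoonup0$ as $t\to\infty$. Put $t_j=\delta\sqrt{\log(j+1)}$, $h_j=t_j-t_{j-1}$, and $u_j=u(t_j)$. The formula for the inner products gives (b).

The $h_j$ decrease by concavity. Also, $h_j\le\delta\log(1+1/j)/\sqrt{\log(j+1)}\le\delta/j$. We have $\|b_j\|^2=2(1-e^{-h_j^2/2})/h_j^2\in[1-h_j^2/4,1]$ and
$$\|b_{j+1}-b_j\|\le\int_0^1\|u'(t_j+sh_{j+1})-u'(t_j-sh_j)\|\,ds\le\sqrt3\,h_j.$$
This proves (a).

In (c), the sequence $\langle u_j,z\rangle$ is nondecreasing and tends to $0$, so its terms are nonpositive. Hence $\|x-z\|\ge\langle u_j,x-z\rangle\ge\langle u_j,x\rangle$. ∎

The next lemma bounds the right-hand side of (4) from below when the directions $b_j$ are used essentially in their natural order.

**Lemma 4.** *In the setting of Lemma 3, let*
$$y_n=u_0-\sum_{s\ge1}p_s(n)b_s,\qquad\|y_n\|\le1,\tag{5}$$
*where $p_s(0)=0$, $p_s(n)$ is nondecreasing in $n$, and $\sum_sp_s(n)<\infty$. Fix $J\ge1$ and define*
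$$n_{J-1}=0,\qquad n_j=\min\{n\ge n_{j-1}:\langle b_j,y_n\rangle\le h_j\}\quad(j\ge J),\tag{6}$$
*with $\min\emptyset=\infty$. Assume that*
$$\sum_{s>j}p_s(n)\le h_j^2\quad\text{for all }j\ge J\text{ and all finite }n\le n_j.\tag{7}$$
*Then, for every $n$,*
$$\sup_j\langle u_j,y_n\rangle\ge\sigma_J:=(J+1)^{-\delta^2/2}-8\delta^2/J.\tag{8}$$
*Moreover, $\sigma_J>0$ and $\sigma_1\ge1-9\delta^2$.*

*Proof.* The last assertions follow from $(J+1)^{-\delta^2/2}\ge1/(2J)$, $8\delta^2<1/2$, and $2^{-\delta^2/2}\ge1-\delta^2$.

Let $j\geq J$. For finite $n$ with $n_{j-1}\le n\le n_j$, Lemma 3(b) and (7) give
$$\langle u_j,y_n\rangle\ge\langle u_j,y_{n_{j-1}}\rangle-h_j^2.$$
If $n_j$ is finite, then $\langle b_{j+1},y_{n_j}\rangle\le3h_j$ by (6) and Lemma 3(a). Since $u_{j+1}=u_j-h_{j+1}b_{j+1}$, it follows that
$$\langle u_{j+1},y_{n_j}\rangle\ge\langle u_j,y_{n_j}\rangle-3h_j^2.$$
By induction, for finite $n$ with $n_{j-1}\le n\le n_j$,
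$$\langle u_j,y_n\rangle\ge\langle u_J,u_0\rangle-4\sum_{s\ge J}h_s^2\ge\sigma_J.$$
If the $n_j$ were eventually equal to one finite number, this would contradict $u_j\rightharpoonup0$. Hence every $n$ lies in one of these intervals. ∎

## 3. Main Results

We begin with the lower bound. For $f=kI$ with $0\le k<1$, put
$$\Pi_n=\prod_{r<n}\big(1-(1-k)\beta_r\big).$$
If every CQ operator in (2) were replaced by the identity, we would have $x_n=\Pi_nx_0$. The theorem says that, on one fixed problem, the CQ operators improve on this by at most the factor $1-\varepsilon$.

**Theorem 5.** *Let $A:H\to K$ be a bounded linear operator of infinite rank, and let $0<\varepsilon<1$. There exist a strictly feasible coupled half-space problem, with all bounding hyperplanes through the origin, and a unit vector $x_0$ with $P_\Omega x_0=0$, such that the following holds. For $f=kI$, $0\le k<1$, and for all admissible parameters, the sequence (2) satisfies*
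$$(1-\varepsilon)\Pi_n\le\operatorname{dist}(x_n,\Omega)\le\|x_n\|\le\Pi_n,\qquad n\ge0.\tag{9}$$
*In particular, if $\beta_n=0$ for all $n$, then $\operatorname{dist}(x_n,\Omega)\ge(1-\varepsilon)\operatorname{dist}(x_0,\Omega)$ for all $n$.*

*Proof.* First, we construct the problem. We index the pairs of sets by the countable set
$$\mathcal I=\{(l,s):l\ge1,\ 0\le s\le l\}.$$
The range of $A^*$ is infinite-dimensional, so it contains an orthonormal sequence. Divide this sequence into two infinite parts. Label one part $\{e_{l,s}\}_{(l,s)\in\mathcal I}$, and let $Y$ be the closed span of the other. Apply Lemma 3 with $9\delta^2\le\varepsilon$, and put $x_0=u_0$.

Starting from $N_0=0$ and $\eta_1=h_1/2$, define for $j\ge1$
$$\begin{gathered}B_j=\frac2{\eta_j\langle b_j,u_0\rangle},\qquad N_j=N_{j-1}+\sum_{s=1}^jB_s+8+\frac{2+4\eta_jB_j}{\eta_jh_j},\\ \eta_{j+1}=\min\Big\{\frac{h_{j+1}}2,\ \frac{\eta_jh_j}4,\ \frac{h_j^2}{N_j}\Big\}.\end{gathered}\tag{10}$$
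The $\eta_j$ are positive and decreasing. Put $c_{l,0}=d_{l,0}=e_{l,0}$ and
$$c_{l,s}=2^{-l}\eta_sb_s-e_{l,s},\qquad d_{l,s}=e_{l,s}-e_{l,s-1}\qquad(1\le s\le l).\tag{11}$$
For $i\in\mathcal I$, choose $g_i\in K$ with $A^*g_i=d_i$, and let
$$C_i=\{x\in H:\langle c_i,x\rangle\le0\},\qquad Q_i=\{v\in K:\langle g_i,v\rangle\le0\}.$$

If $z\in\Omega$ and $1\le s\le l$, then
$$2^{-l}\eta_s\langle b_s,z\rangle\le\langle e_{l,s},z\rangle\le\cdots\le\langle e_{l,0},z\rangle\le0.$$
Thus (4) holds. In particular $\operatorname{dist}(x_0,\Omega)\ge1$, and $P_\Omega x_0=0$ because $0\in\Omega$.

To verify strict feasibility, choose $\omega_l>0$ with $(l+1)\omega_l<2^{-l}\min_{1\le s\le l}\eta_s\langle b_s,u_0\rangle$. The series in
$$\hat z=-u_0-\sum_{(l,s)\in\mathcal I}(s+1)\omega_le_{l,s}$$
converges, and $\langle c_i,\hat z\rangle<0$ and $\langle d_i,\hat z\rangle<0$ for all $i$.

Next, we reduce to the case $\beta_n=0$. The operators $T_i^\lambda$ are positively homogeneous. As long as $\Pi_n>0$, the vectors $x_n/\Pi_n$ therefore obey (2) with no viscosity term and with the admissible weights
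$$\frac{\alpha_n+k\beta_n}{1-(1-k)\beta_n},\qquad\frac{\gamma_{n,i}}{1-(1-k)\beta_n}.$$
If $\Pi_n=0$, then $x_n=0$. We may thus assume that $\beta_n=0$ for all $n$. Lemma 1 with $z=0$ gives $\|x_n\|\le1$, and it remains to prove that $\operatorname{dist}(x_n,\Omega)\ge1-\varepsilon$.

We now derive a conservation law. Put $x_{n,i}=T_i^{\lambda_{n,i}}x_n$. The first factor of this operator sends $x_n$ to a point $x_n-q_{n,i}d_i$, and the projection onto $C_i$ then subtracts a vector $m_{n,i}c_i$. Neither step increases the norm, and $\|c_i\|,\|d_i\|\ge1$. Hence
$$\begin{gathered}x_{n,i}=x_n-q_{n,i}d_i-m_{n,i}c_i,\qquad0\le q_{n,i},m_{n,i}\le2,\qquad\|x_{n,i}\|\le1,\\ \langle c_i,x_{n,i}\rangle\le0,\qquad m_{n,i}\langle c_i,x_{n,i}\rangle=0.\end{gathered}\tag{12}$$
For $s\ge1$, define
$$\mu_s(n)=\sum_{r<n}\sum_{l\ge s}2^{-l}\gamma_{r,(l,s)}m_{r,(l,s)},\qquad\nu_s(n)=\sum_{r<n}\sum_{l\ge s}2^{-l}\gamma_{r,(l,s)}q_{r,(l,s)}.\tag{13}$$
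These quantities are nondecreasing in $n$, and $M(n):=\sum_{s\ge1}\mu_s(n)\le n$. By (11) and (12),
$$y_n:=P_Yx_n=u_0-\sum_{s\ge1}\eta_s\mu_s(n)b_s.\tag{14}$$
Take the inner product with $u_0$. Since $\langle y_n,u_0\rangle\ge-1$ and every $\langle b_s,u_0\rangle$ is positive, we obtain
$$\mu_s(n)\le B_s\qquad\text{for all }s\text{ and }n.\tag{15}$$

For $s\ge1$, the coordinate along $e_{l,s}$ starts at zero. It is changed only by the index $(l,s)$ and, if $s<l$, by the index $(l,s+1)$. Consequently,
$$\sum_{l\ge s}2^{-l}\langle e_{l,s},x_n\rangle=\mu_s(n)-\nu_s(n)+\nu_{s+1}(n).$$
The left-hand side has absolute value at most $2^{1-s}$. Let $\Delta$ denote the increment over any finite time interval. Sum the increments of this identity over $j\le s\le t$, use $\Delta\nu_{t+1}\ge0$, and let $t\to\infty$. This gives
$$\sum_{s\ge j}\Delta\mu_s\le\Delta\nu_j+4,\qquad j\ge1.\tag{16}$$
Thus a large use of later directions $b_s$ requires a large use of the sets $Q_{l,j}$.

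Define $n_j$ by (6) with $J=1$. We claim that
$$M(n)\le N_j\qquad\text{for all finite }n\le n_j.\tag{17}$$
This holds for $j=0$. Suppose that it holds for $j-1$. Since $N_j\ge N_{j-1}$, we need only consider finite $n$ with $n_{j-1}<n\le n_j$.

Let $V$ be the closed span of the $e_{l,s}$ with $s\ge j$, and let $E(x)=\|P_Vx\|^2$. Fix $r$ with $n_{j-1}\le r<n$, so that $\langle b_j,x_r\rangle>h_j$. For $i=(l,s)$, write $x'=x_{r,i}$, $q=q_{r,i}$, $m=m_{r,i}$, and $\xi=\langle e_{l,s},x'\rangle$. When $s\ge1$, (12) gives
$$\xi\ge2^{-l}\eta_s\langle b_s,x'\rangle,\qquad m\xi=m2^{-l}\eta_s\langle b_s,x'\rangle\le2^{-l}\eta_sm.\tag{18}$$
We estimate $E(x')-E(x_r)$ in three cases.

*Case 1.* Let $s<j$. Then $c_i$ and $d_i$ are orthogonal to $V$, so $E(x')=E(x_r)$.

*Case 2.* Let $s>j$. Since $d_i\in V$ and $\|x_r-qd_i\|\le\|x_r\|$, we have $E(x_r-qd_i)\le E(x_r)$. Within $V$, the projection onto $C_i$ changes only the coordinate along $e_{l,s}$, from $\xi-m$ to $\xi$. Hence
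$$E(x')-E(x_r)\le2m\xi\le2\cdot2^{-l}\eta_sm.$$

*Case 3.* Let $s=j$. Within $V$, only the coordinate along $e_{l,j}$ changes, from $\xi-m+q$ to $\xi$. Moreover,
$$\langle b_j,x'\rangle=\langle b_j,x_r\rangle-m2^{-l}\eta_j\|b_j\|^2\ge h_j-\eta_j\ge h_j/2.$$
By (18),
$$E(x')-E(x_r)\le2(m-q)\xi\le2\cdot2^{-l}\eta_jm-2^{-l}\eta_jh_jq.$$

Since $E$ is continuous and convex,
$$E(x_{r+1})-E(x_r)\le\sum_i\gamma_{r,i}\big(E(x_{r,i})-E(x_r)\big).$$
Sum over $n_{j-1}\le r<n$ and use $0\le E(x_r)\le1$. With increments taken from $n_{j-1}$ to $n$, we obtain
$$\eta_jh_j\,\Delta\nu_j\le1+2\sum_{s\ge j}\eta_s\,\Delta\mu_s.\tag{19}$$
Put $R=\sum_{s>j}\Delta\mu_s$, which is finite. From (15), (16), (19), and $\eta_{j+1}\le\eta_jh_j/4$, we get
$$\eta_jh_j(R-4)\le1+2\eta_jB_j+\tfrac12\eta_jh_jR.$$
Therefore $R\le8+(2+4\eta_jB_j)/(\eta_jh_j)$, and
$$M(n)\le N_{j-1}+\sum_{s\le j}B_s+R\le N_j.$$
This proves (17).

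Finally, for $j\ge1$ and finite $n\le n_j$, (10) and (17) yield
$$\sum_{s>j}\eta_s\mu_s(n)\le\eta_{j+1}N_j\le h_j^2.$$
Thus Lemma 4 applies to (14). Together with (4), it gives $\operatorname{dist}(x_n,\Omega)\ge1-9\delta^2\ge1-\varepsilon$. ∎

By nonexpansiveness, when $\beta_n=0$ for all $n$, the iterates also stay away from $\Omega$ for every starting point at distance less than $1-\varepsilon$ from $x_0$. Under the conditions of [1], Theorem 5 has the following consequence.

**Corollary 6.** *Take the problem and the starting point of Theorem 5, and let $f=kI$ with $0\le k<1$. Let the parameters be admissible, with $\beta_n<1$, and let (ii) and (iii) hold. Then $\{x_n\}$ converges weakly to a point of $\Omega$. It converges strongly if and only if $\sum_n\beta_n=\infty$.*

*Proof.* The sequence $z_n=x_n/\Pi_n$ obeys (2) without viscosity, and its CQ operators have weights at least $\gamma_{n,i}$. Its distance to each point of $\Omega$ is nonincreasing. Put $v_{n,i}=z_n-\lambda_{n,i}A^*(I-P_{Q_i})Az_n$. Applying (3) with $z=0$ to both factors and summing over $n$, we get
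$$\sum_n\gamma_{n,i}\Big[\lambda_{n,i}\big(2-\lambda_{n,i}\|A\|^2\big)\operatorname{dist}(Az_n,Q_i)^2+\operatorname{dist}(v_{n,i},C_i)^2\Big]\le1.$$
By (ii) and (iii), both distances tend to zero. Hence $v_{n,i}-z_n\to0$ and $\operatorname{dist}(z_n,C_i)\to0$. Lemma 2 shows that $\{z_n\}$ converges weakly to a point of the cone $\Omega$, and therefore so does $\{x_n\}$.

By (9), this convergence is strong exactly when $\Pi_n\to0$, that is, when $\sum_n\beta_n=\infty$. ∎

We turn to uncoupled problems with constant parameters. Let
$$\Gamma=\Big\{\gamma\in\ell^1:\ \gamma_i\ge0,\ \sum_i\gamma_i\le1\Big\},$$
a complete metric space under the $\ell^1$ distance. The weights that satisfy (ii), namely those with all $\gamma_i>0$ and $\sum_i\gamma_i<1$, form a dense $G_\delta$ subset $\Gamma_+$. For fixed step sizes $\lambda_i$, algorithm (2) without viscosity iterates the mapping
$$S_\gamma=\Big(1-\sum_i\gamma_i\Big)I+\sum_i\gamma_iT_i^{\lambda_i}.$$

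**Theorem 7.** *Consider an uncoupled half-space problem with $\Omega\ne\emptyset$, and fix step sizes $\lambda_i\in(0,2/\|A\|^2)$.*

*(a) For every $x\in H$ and $\varepsilon>0$, there is $\gamma\in\Gamma_+$ such that $\|S_\gamma^nx-P_\Omega x\|<\varepsilon$ for all large $n$.*

*(b) Suppose that the problem is strictly feasible. Let $G$ be the set of $\gamma\in\Gamma$ such that, for every $x\in H$, the sequence $\{S_\gamma^nx\}$ converges strongly to a point of $\Omega$. Then $G$ is a dense $G_\delta$ subset of $\Gamma$.*

*Proof.* As noted after Lemma 1, we can write $T_i^{\lambda_i}v=v-w_i(v)^+a_i$. Here $w_i$ is affine with gradient $a_i$, $\|a_i\|^2<2$, and $\Omega=\bigcap_i\{w_i\le0\}$. Each $S_\gamma$ is nonexpansive. For $z\in\Omega$, (3) gives
$$\|S_\gamma v-z\|^2\le\|v-z\|^2-\sum_i\gamma_i\Big[(2-\|a_i\|^2)\big(w_i(v)^+\big)^2+2w_i(v)^+|w_i(z)|\Big].\tag{20}$$
Since $\|w_i(v)^+a_i\|\le2\operatorname{dist}(v,\Omega)$, induction on $n$ gives
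$$\|S_\gamma^nx-S_{\gamma'}^nx\|\le2n\,\|\gamma-\gamma'\|_1\operatorname{dist}(x,\Omega).\tag{21}$$

First, we bound the residuals. Suppose that $\gamma_i=0$ for $i>m$, and put
$$\Phi(v)=\sum_i\gamma_i\big(w_i(v)^+\big)^2,\qquad\kappa_m=\min_{i\le m}(2-\|a_i\|^2)>0.$$
Let $g=v-S_\gamma v=\sum_i\gamma_iw_i(v)^+a_i$. The inequality $(s+t)^+\le|s^++t|$ yields
$$\Phi(S_\gamma v)\le\Phi(v)-2\|g\|^2+\sum_i\gamma_i\langle a_i,g\rangle^2\le\Phi(v).$$
Summing (20) along the orbit of $x$, with $z=P_\Omega x$, we conclude that
$$\Phi(S_\gamma^Nx)\le\frac{\operatorname{dist}(x,\Omega)^2}{\kappa_mN},\qquad N\ge1.\tag{22}$$

Next, we choose the weights. Fix $x\in H$, an integer $p\ge0$, and positive numbers $\gamma_1,\dots,\gamma_p,\zeta$ with sum at most $1$. For $m>p$, put $\rho=\zeta/m$. Choose $N$ so large that the right-hand side of (22) is at most $m^{-2}\min\{\rho,\gamma_1,\dots,\gamma_p\}$.

Let $(\gamma_{p+1},\dots,\gamma_m)$ vary in the cube $[0,\rho]^{m-p}$, and set $\gamma_i=0$ for $i>m$. By (21), the mapping
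$$(\gamma_i)_{p<i\le m}\longmapsto\Big(P_{[0,\rho]}\big(\gamma_i+w_i(S_\gamma^Nx)\big)\Big)_{p<i\le m}$$
of this cube into itself is continuous. Brouwer's theorem provides a fixed point. For these weights, let $y_m=S_\gamma^Nx$. Then, for $p<i\le m$,
$$w_i(y_m)>0\ \Rightarrow\ \gamma_i=\rho,\qquad w_i(y_m)<0\ \Rightarrow\ \gamma_i=0.\tag{23}$$
By (22) and the first implication, $w_i(y_m)\le1/m$ for all $i\le m$. The sequence $\{y_m\}$ is bounded by (20). Hence, along a subsequence, $y_m\rightharpoonup\bar y\in\Omega$.

We show that this subsequence converges strongly if $p=0$ or if the problem is strictly feasible. We have
$$x-y_m=\sum_{i\le m}\tau_{m,i}a_i,\qquad\tau_{m,i}=\gamma_i\sum_{n<N}w_i(S_\gamma^nx)^+\ge0.$$
If $i>p$ and $\tau_{m,i}>0$, then $w_i(y_m)\ge0$ by (23). Thus, for $z\in\Omega$,
$$\langle x-y_m,z-y_m\rangle\le\sum_{i\le p}\tau_{m,i}\big(w_i(z)-w_i(y_m)\big).\tag{24}$$
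If $\hat z$ is strictly feasible, summing (20) with $z=\hat z$ gives
$$\tau_{m,i}\le\frac{\|x-\hat z\|^2}{2|w_i(\hat z)|},$$
a bound independent of $m$. If $p=0$, the sum in (24) is empty. In either case, the right-hand side of (24) with $z=\bar y$ tends to zero along the subsequence. Since
$$\|\bar y-y_m\|^2=\langle x-y_m,\bar y-y_m\rangle-\langle x-\bar y,\bar y-y_m\rangle,$$
it follows that $y_m\to\bar y$ along the subsequence.

To prove (a), take $p=0$. Passing to the limit in (24) gives $\langle x-\bar y,z-\bar y\rangle\le0$ for all $z\in\Omega$, so $\bar y=P_\Omega x$. The set of $\gamma$ such that $\|S_\gamma^nx-P_\Omega x\|<\varepsilon$ for some $n$ is therefore nonempty. It is open by (21), so it meets $\Gamma_+$. By (20), the inequality persists for all later $n$.

Finally, we prove (b). The sets
$$O(x,\varepsilon)=\{\gamma\in\Gamma:\ \operatorname{dist}(S_\gamma^nx,\Omega)<\varepsilon\text{ for some }n\}$$
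are open by (21). We have shown that $O(x,\varepsilon)$ contains a point within distance $\zeta$ of $(\gamma_1,\dots,\gamma_p,0,\dots)$. Such vectors, with $\gamma_1,\dots,\gamma_p>0$ and sum less than $1$, are dense in $\Gamma$, and $\zeta$ can be arbitrarily small. Hence $O(x,\varepsilon)$ is dense.

Let $Z$ be a countable dense subset of the closed span of the $a_i$. The function $x\mapsto\inf_n\operatorname{dist}(S_\gamma^nx,\Omega)$ is $1$-Lipschitz, and it is unchanged by translations orthogonal to all $a_i$. By Lemma 2,
$$G=\bigcap_{x\in Z}\ \bigcap_{s\ge1}O(x,1/s).$$
Baire's theorem completes the proof. ∎

In particular, Theorem 7(b) applies to the problem of Theorem 5 once its pairs are uncoupled. The obstruction in Theorem 5 therefore comes from the pairing of $C_i$ with $Q_i$ in (2). Our last result shows the limits of Theorem 7.

**Theorem 8.** *Let $H$ be infinite-dimensional and $0<\varepsilon<1$. Take $Q_i=K$ for all $i$ and $\beta_n=0$ for all $n$. For each of the following statements, there are sets $C_i$ forming a strictly feasible problem, and a point $x_0$ with $\operatorname{dist}(x_0,\Omega)=1$, for which it holds.*

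*(a) The $C_i$ are half-spaces, and the set of $\gamma\in\Gamma_+$ with $\inf_n\operatorname{dist}(S_\gamma^nx_0,\Omega)>0$ is dense in $\Gamma$.*

*(b) The $C_i$ are half-spaces, and $\operatorname{dist}(x_n,\Omega)\ge1-\varepsilon$ for all $n$. Here the admissible weights are prescribed before the sets are chosen, subject only to $\sum_n\gamma_{n,i}=\infty$ for each $i$.*

*(c) Each $C_i$ is an intersection of two half-spaces, and $\operatorname{dist}(x_n,\Omega)\ge1-\varepsilon$ for all $n$ and all admissible weights.*

*Proof.* Apply Lemma 3 with $Y\ne H$ and $9\delta^2\le\varepsilon$. First consider $C_j=\{x:\langle b_j,x\rangle\le0\}$ and $x_0=u_0$. The point $-u_0$ is strictly feasible, and $\operatorname{dist}(x_0,\Omega)=1$ by (4). For any admissible weights, the iterates have the form (5). By Lemma 3(a) and (3),
$$p_s(n)\le2\sum_{r<n}\gamma_{r,s},\qquad\sum_n\gamma_{n,j}\big(\langle b_j,x_n\rangle^+\big)^2\le1.$$
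Suppose that there are integers $0=L_{J-1}<L_J<L_{J+1}<\cdots$ such that
$$\sum_{L_{j-1}\le n<L_j}\gamma_{n,j}>h_j^{-2},\qquad\sum_{n<L_j}\sum_{s>j}\gamma_{n,s}\le\frac{h_j^2}2\qquad(j\ge J).\tag{25}$$
The first inequality forces $\langle b_j,x_n\rangle\le h_j$ for some $n\in[L_{j-1},L_j)$. By induction, $n_j\le L_j$ in (6). The second inequality then gives (7). Hence, by Lemma 4 and (4), $\operatorname{dist}(x_n,\Omega)\ge\sigma_J>0$ for all $n$.

For (a), fix positive numbers $\gamma_1,\dots,\gamma_J,\zeta$ with sum less than $1$. Successively for $j\ge J$, choose $L_j$ with $(L_j-L_{j-1})\gamma_j>h_j^{-2}$, and put
$$\gamma_{j+1}=\min\Big\{\frac{\gamma_j}2,\ \frac\zeta2,\ \frac{h_j^2}{4L_j}\Big\}.$$
Then $\sum_{s>j}\gamma_s\le2\gamma_{j+1}$ for $j\geq J$. Thus (25) holds, $\gamma\in\Gamma_+$, and $\gamma$ is within distance $\zeta$ of $(\gamma_1,\dots,\gamma_J,0,\dots)$. This proves density.

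For (b), put $i_1=1$ and $L_0=0$. Given $i_j$, choose first $L_j$ and then $i_{j+1}>i_j$ so that
$$\sum_{L_{j-1}\le n<L_j}\gamma_{n,i_j}>h_j^{-2},\qquad\sum_{n<L_j}\sum_{i\ge i_{j+1}}\gamma_{n,i}\le\frac{h_j^2}2.$$
Place the half-space $\{x:\langle b_j,x\rangle\le0\}$ at the index $i_j$. At all other indices place $\{x:\langle e,x\rangle\le0\}$, where $e$ is a unit vector orthogonal to $Y$. The point $-u_0-e$ is strictly feasible. The iterates remain in $Y$, where the added projections act as the identity. The weights $\gamma_{n,i_j}$ satisfy (25) with $J=1$, so $\operatorname{dist}(x_n,\Omega)\ge\sigma_1\ge1-\varepsilon$.

For (c), use the vectors (11) with $A=I$, and take
$$C_i=\{x:\langle c_i,x\rangle\le0,\ \langle d_i,x\rangle\le0\}.$$
The solution set and the points $x_0$ and $\hat z$ are those of Theorem 5. The projection $x'=P_{C_i}x_r$ has the form $x_r-qd_i-mc_i$, where $q,m\ge0$ and $q\langle d_i,x'\rangle=m\langle c_i,x'\rangle=0$. Also $\|x'\|\le1$ and $\|x_r-x'\|\le1$.

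For $i=(l,s)$ with $s\ge1$, the coordinates of $x_r-x'$ along $e_{l,s-1}$ and $e_{l,s}$ give $q\le1$ and $m\le2$. For $s=0$ we may take $m=0$ and $q\le1$. Thus (12) holds.

Apart from (12), the proof of Theorem 5 with $\beta_n=0$ uses the form of the operators only in Case 2. In that case we now have
$$E(x')-E(x_r)\le2\langle P_Vx',x'-x_r\rangle=-2q\langle d_i,x'\rangle+2m\xi=2m\xi,$$
which is the same estimate. The rest of that proof applies without change. ∎

We do not know whether Theorem 5 can hold for an operator of finite rank, or whether strict feasibility can be omitted from Theorem 7(b).
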